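# Universal bounds on the fairness of empathetic populations with rare mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empathetic player in the ultimatum game demands exactly what he or she offers. We ask how far population structure and selection can move the offers of a finite, fully empathetic population when mutations are uniform and rare. For every update rule that sees strategies only through payoffs and satisfies mild nondegeneracy conditions, we express the long-run distribution of offers in closed form through one fixation function, at any intensity of selection. The mean offer always exceeds $1/4$, and this constant is optimal if fitness may be a nonmonotone function of payoff. On every fixed network with standard updating and nondecreasing fitness, both the mean and the median offer lie in $(1/3,1/2]$. This interval is optimal for the median, and for the mean $1/3$ cannot be replaced by $0.346$. Rare mutation is essential: for every fixed mutation probability $u>0$, we construct networks with exponential fitness whose mean offer is arbitrarily close to $u/2$.

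## I. Introduction

In the ultimatum game, a proposer names the share of a prize that a responder is to receive. The responder either takes that share or leaves both players with nothing. Backward induction predicts an offer close to zero, whereas laboratory subjects offer substantial shares and often turn down small ones [1, 2].

Evolutionary accounts of this gap appeal to reputation [3], spatial structure [4], and noise [5]. Akdeniz and van Veelen reassess several of these accounts and stress the role of the mutation distribution [6]. Recent work treats rare mutation at stronger selection numerically, with finitely many strategies [7]. Formulas that hold across population structures are available under weak selection [8], but conclusions drawn there need not survive stronger selection [9].

Empathy ties a player's demand to his or her own offer. Page and Nowak showed that it can lead a well-mixed population to the equal split [10, 11], and later studies found substantial offers in agent-based models and on networks [12–14]. Closest to our work, Zhang, Liu and Li [15] considered groups connected by migration. For a fully empathetic population, they computed the mean offer to first order in the intensity of selection. It falls below $1/2$ by an amount that depends on population size, mutation and migration. Their simulations show offers levelling off at positive values under strong selection, which they attribute to their linear fitness function. This leaves open whether other structures or fitness functions could drive empathetic offers to zero, or raise them above one half.

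Here we answer both questions for fully empathetic populations with rare, uniform mutation. We solve for the distribution of offers and then optimize over all structures and intensities of selection at once. The mean offer always exceeds $1/4$, in particular in the group-structured model of Ref. [15]. On fixed networks where higher payoffs never lower fitness, it exceeds $1/3$ and is at most $1/2$. Examples on a ring show how tight these bounds are, and a further construction shows that they do not extend to fixed small mutation probabilities. We know of no earlier bounds of this kind that hold across structures at every intensity of selection.

## II. Model

There are $N\ge2$ players. A player with strategy $p\in[0,1]$ offers $p$ and accepts offers of at least $p$; this is the case $\alpha=1$ of Ref. [15]. Two interacting players each propose once, so the payoff of $p$ against $p'$ is

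$$
a(p,p')=\begin{cases}1-p,&p>p',\\ 1,&p=p',\\ p',&p<p'.\end{cases}\tag{1}
$$

Between different strategies only the larger offer matters, as observed for example in Ref. [13].

A *population* has a finite set of arrangements, such as allocations of players to groups. In each generation, a parent $i$, a replaced player $j$ (possibly $j=i$) and a new arrangement are drawn at random. Their joint distribution may be any measurable function of the current arrangement and the table of payoffs $(a(p_k,p_l))_{k\ne l}$. The offspring inherits $p_i$, except that with probability $u$, independently of everything else, it receives a uniform strategy in $[0,1]$. We assume the following.

**(A1)** When all strategies are equal, the Markov chain of arrangements has a unique stationary distribution $\lambda$.

**(A2)** There are $T_0$ and $c_0>0$ such that, without mutation and from any state, all strategies become equal within $T_0$ generations with probability at least $c_0$.

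Suppose that one mutant is born into a monomorphic population whose arrangement has law $\lambda$. Let $\rho(z)$ be its fixation probability when each mixed encounter pays $z$ to the mutant and $1-z$ to the resident, while equal types earn $1$. Our last assumption is:

**(A3)** $\inf_{z\in[\delta,1]}\rho(z)>0$ for every $\delta\in(0,1)$.

Two families satisfy these assumptions.

*Group-structured populations* [15]. Players occupy $M$ groups on a circle. Player $i$ has fitness $1-\omega+\omega P_i$, where $P_i$ is the total payoff from group mates. The parent is chosen in proportion to fitness, and the replaced player is chosen uniformly. With probability $v$ the offspring migrates, either to a random adjacent group (local migration) or to a random other group (global migration). We allow every $\omega\in[0,1]$, with either $M=1$, or $N>M\ge2$ and $0<v<1$. The Appendix verifies (A1)–(A3).

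*Network populations.* There is a single arrangement. Payoffs are $P_i=\sum_{j\ne i}w_{ij}a(p_i,p_j)$, with arbitrary weights $w_{ij}\ge0$. Replacement weights $d_{ij}\ge0$ form a strongly connected directed graph, with loops allowed. Fitness is $f(P_i)$, where $f$ is measurable and lies between positive constants on the range of payoffs. We consider three rules.

- Birth–death: $(i,j)$ is drawn in proportion to $f(P_i)d_{ij}$.
- Death–birth: $j$ is uniform, and $i$ is drawn in proportion to $f(P_i)d_{ij}$.
- Pairwise comparison: $(i,j)$ is drawn in proportion to $d_{ij}$. Player $j$ copies $i$ with probability $g(P_i-P_j)$ and otherwise is its own parent. Here $g$ is positive and nondecreasing.

Every edge is used with probability bounded away from zero, so (A1)–(A3) hold. We call a network population *monotone* if it uses pairwise comparison or if $f$ is nondecreasing.

## III. Results

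We first determine the long-run distribution of offers. Define

$$
R(x)=\int_0^x\rho(z)\,dz,\qquad 
\gamma(x)=\frac{\rho(x)-\rho(1-x)}{R(1-x)+x\rho(x)}.\tag{2}
$$

**Theorem 1.** *Fix a population satisfying (A1)–(A3) and any initial state. Let $\nu_{u,T}$ be the law of the offer of a random player in a generation chosen uniformly among the first $T$. Then $\lim_{u\to0}\limsup_{T\to\infty}\|\nu_{u,T}-\nu\|=0$ in total variation, where $\nu$ has distribution function*

$$
F(x)=x\exp\int_x^1\gamma(y)\,dy.\tag{3}
$$

Reducing rare-mutation dynamics to a chain of monomorphic states is a standard idea [16, 17]. The new point is that this chain, although generally not reversible, is solvable here for every structure. We write $\psi=F'$ for the density of $\nu$ and $\bar p$ for its mean. In Theorems 2 and 3, the mean and median offers are those of $\nu$.

As a check, take one group and weak selection. Then $\rho(z)$ is proportional to $1+\omega N(N-1)z/2+O(\omega^2)$, and Eq. (3) gives $\bar p=1/2-\omega N(N-1)/24+O(\omega^2)$. This agrees with the limit $u\to0$ of Eq. (2) of Ref. [15]. The first-order term is unbounded in $N$, but the true decline has a floor.

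**Theorem 2.** *In every population satisfying (A1)–(A3), the rare-mutation mean and median offers exceed $1/4$. Among birth–death populations on a ring, with $f$ not required to be monotone, the mean offer has infimum $1/4$ and supremum $1$.*

The lower bound covers the group-structured populations of Sec. II at every intensity of selection, including $\omega=1$. The range becomes much narrower when a larger share never harms a mutant.

**Theorem 3.** *Assume (A1)–(A3) and that $\rho$ is nondecreasing. This holds for every monotone network population, and for the group-structured population with $M=1$. Then, for $0<s<1/2$,*

$$
1-F(1-s)\le F(s)<\frac{s}{1-s}.\tag{4}
$$

*In particular, the rare-mutation median offer lies in $(1/3,1/2]$. The mean offer satisfies*

$$
\frac13<\bar p\le\frac12,\tag{5}
$$

*with $\bar p=1/2$ only if $\rho$ is constant on $(0,1)$.*

*Monotone birth–death populations on a ring approach the upper bound in (4) for each $s$. They include populations with median arbitrarily close to $1/3$, and populations with $\bar p<0.346$.*

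For instance, on a monotone network with rare mutation, offers below $20\%$ are made less than a quarter of the time, however strong selection is. The ring examples in Theorem 3 use a subsistence threshold: fitness is tiny below a certain payoff and constant above it.

These theorems let $u\to0$ with the population fixed. The order of limits matters.

**Theorem 4.** *Fix $u\in(0,1]$. Among death–birth network populations with fitness $f(P)=e^{\beta P}$, $\beta>0$, the infimum of the stationary mean offer is exactly $u/2$.*

All proofs are in the Appendix.

## IV. Discussions and Conclusions

The floor on offers comes from a symmetry of Eq. (1). A mutant that raises the offer to $x$ receives $1-x$ in mixed encounters. So does a mutant that undercuts a resident offer of $1-x$. When only two strategies are present, a rule based on payoffs cannot distinguish these situations. Selection that removes high offers must therefore also promote increases of low ones. Under rare mutation, positive empathetic offers at strong selection thus require no linearity of fitness. When many strategies coexist, players can be compared against third parties, and Theorem 4 shows that the floor can then be removed.

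Our results concern full empathy and uniform mutation, and make no claim about the mixtures $\alpha<1$ of Ref. [15]. Two questions remain open within our setting. First, we locate the optimal lower bound for the mean on monotone networks only between $1/3$ and $0.346$. Second, we have not proved that $\rho$ is nondecreasing in the group-structured model with $M\ge2$, where group sizes respond to payoffs. For that model we obtain Eq. (3) and the bound $1/4$, which need not be sharp there.

## Appendix

Throughout, $s\in(0,1/2)$ and $t=1-s$. Note that multiplying $\rho$ by a constant does not change $F$.

### A. The assumptions for group-structured populations

Some group contains two players, and one of them earns at least $1/2$ from the other. That player has fitness at least $1/2$, while total fitness is at most $N^2$. With probability bounded away from zero, it reproduces $N-1$ times in succession, its offspring staying in its group and replacing all the other players. After the first of these births its fitness is at least $1$. This proves (A2).

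With positive probability, a new mutant shares a group with its surviving parent. Its fitness is then at least $z$, and the same sequence of births gives $\rho(z)\ge cz$ for some $c>0$. This proves (A3).

Condition (A1) is trivial for $M=1$. Otherwise $N\ge3$, and a pair of group mates can found a pair in an adjacent group by sending two offspring there. The first replaces a player outside the pair, and the second replaces a member of the pair. Repeating this and then filling group 1, we reach from any arrangement the one with everyone in group 1. Hence the stationary distribution is unique.

### B. Proof of Theorem 1

By Eq. (1), one mutation followed by fixation or loss changes the resident strategy according to the kernel $Q$ with jump density

$$
Q(x,dy)=\begin{cases}\rho(1-y)\,dy,&y>x,\\ \rho(x)\,dy,&y<x,\end{cases}
$$

and the remaining mass at $x$. For $y\in(1/4,1/2)$ and every $x$, this density is at least $\inf_{[1/4,1]}\rho>0$. Thus $Q$ contracts total variation distances by a factor $1-c$ for some $c>0$.

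By (A3), the denominator of $\gamma$ is bounded away from zero. So $G(x)=\exp\int_x^1\gamma$ is Lipschitz, and $F(x)=xG(x)$ is a distribution function with density

$$
\psi=Gh,\qquad h(x)=1-x\gamma(x)=\frac{R(1-x)+x\rho(1-x)}{R(1-x)+x\rho(x)}>0\quad(0<x<1).\tag{6}
$$

We always use this version of $\psi$. Almost everywhere,

$$
\frac{d}{dx}\big[G(x)R(1-x)\big]=-G(x)\big[\gamma(x)R(1-x)+\rho(1-x)\big]=-\psi(x)\rho(x).
$$

Since $R(0)=0$, it follows that

$$
G(x)R(1-x)=\int_x^1\psi(y)\rho(y)\,dy.\tag{7}
$$

After multiplication by $x$, the left side is the probability flow under $Q$ from $[0,x]$ to $(x,1]$, and the right side is the reverse flow. Hence $\nu Q=\nu$.

It remains to justify the limit. Let $K_0$ and $K_1$ be the kernels of a generation without and with mutation, and put

$$
K=(1-u)K_0+uK_1,\qquad H=u\sum_{n\ge0}(1-u)^nK_0^n.
$$

Let $\mu$ be the law of the full state averaged over the first $T$ generations. Then $\|\mu-\mu K\|\le2/T$. Since $(\mu-\mu K)H=u(\mu-\mu K_1H)$, we get $\|\mu-\mu K_1H\|\le2/(uT)$.

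Let $\Pi(\xi,\cdot)$ be the law of the strategy that fixes from state $\xi$ without mutation. Identify a monomorphic state with a pair (strategy, arrangement). We claim that

$$
\epsilon(u):=\sup_\xi\|H(\xi,\cdot)-\Pi(\xi,\cdot)\otimes\lambda\|\longrightarrow0\qquad(u\to0).
$$

Indeed, $H$ runs $K_0$ for a geometric time. By (A2), fixation precedes this time with probability $1-O(u)$, uniformly in $\xi$, and the remaining time is again geometric. After fixation, the arrangement follows a finite chain that does not depend on the surviving strategy. By (A1), its law at a geometric time tends to $\lambda$. This proves the claim.

Set $\nu'=\mu K_1\Pi$ and $\eta=\epsilon(u)+2/(uT)$. Then $\|\mu-\nu'\otimes\lambda\|\le\eta$. Applying $K_1\Pi$ to both measures gives $\|\nu'-\nu'Q\|\le\eta$, and contraction yields $\|\nu'-\nu\|\le\eta/c$. Therefore $\|\nu_{u,T}-\nu\|\le(1+1/c)\eta$. ∎

### C. The lower bound in Theorem 2

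Put $\Gamma(t)=\rho(t)/(R(s)+t\rho(t))$, so that $\gamma(t)\le\Gamma(t)\le1/t$. If $s\ge1/5$, then $t\le4s$, and

$$
t\rho(t)\big[\rho(s)-\rho(t)\big]\le t\rho(s)^2/4\le s\rho(s)^2.
$$

Together with $R(s)\le R(t)$, this gives

$$
\big[\rho(s)-\rho(t)\big]\big[R(s)+t\rho(t)\big]\le\rho(s)\big[R(t)+s\rho(s)\big],
$$

which is equivalent to $\gamma(s)+\gamma(t)\le\Gamma(t)$. Pairing each point of $[s,1/2]$ with its reflection in the integral defining $G(s)$, we obtain

$$
G(s)\le\exp\int_{1/2}^1\Gamma=2e^{-D}\quad(s\ge1/5),\qquad D:=\int_{1/2}^1\Big(\frac1t-\Gamma(t)\Big)dt.\tag{8}
$$

For smaller $s$, the function $G$ may exceed this bound. We show that $D$ compensates for the excess. Rescale $\rho$ so that $R(4/5)=1$, and let $\theta=R(1/5)\in(0,1)$. For $s<1/5$ we have $\gamma(s)\le\rho(s)/R(t)\le\rho(s)$, so

$$
G(s)\le2e^{\theta-D}\qquad(s<1/5).\tag{9}
$$

For $t\in(1/2,4/5]$ we have $R(s)\ge\theta$. Let $\ell=\int_{1/2}^{4/5}dt/t=\ln(8/5)$, which lies in $(2/5,1/2)$. The Cauchy–Schwarz inequality and $\int_{1/2}^{4/5}\rho\le1-\theta$ give

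$$
D\ge\theta\int_{1/2}^{4/5}\frac{t^{-2}\,dt}{\theta/t+\rho(t)}
\ge\frac{\theta\ell^2}{\theta\ell+1-\theta}
>\frac4{25}\,\frac{\theta}{1-\theta/2}\ge\frac4{25}(e^\theta-1).
$$

The last step compares power series term by term. By (8) and (9),

$$
\int_0^{1/2}F\le\frac14e^{-D}\Big[1+\frac4{25}(e^\theta-1)\Big]<\frac14 .
$$

Hence $\bar p=\int_0^1(1-F)\ge1/2-\int_0^{1/2}F>1/4$. Also $F(1/4)\le e^{-D}/2<1/2$, so the median exceeds $1/4$. ∎

### D. The bounds in Theorem 3

**Monotonicity of $\rho$.** We use the standard coupling of attractive spin systems [18]. Let $S$ be the set of mutants. Because $0\le z\le1$, a mutant's payoff is nondecreasing in both $S$ and $z$, and a resident's payoff is nonincreasing in both.

Put $X_j=\sum_{i\in S}f(P_i)d_{ij}$ and $Y_j=\sum_{i\notin S}f(P_i)d_{ij}$. After a time change, which leaves fixation probabilities unchanged, player $j$ joins or leaves $S$ at the following rates.

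| Rule | Joins $S$ | Leaves $S$ |
|---|---|---|
| Birth–death | $X_j$ | $Y_j$ |
| Death–birth | $X_j/(X_j+Y_j)$ | $Y_j/(X_j+Y_j)$ |
| Pairwise comparison | $\sum_{i\in S}d_{ij}g(P_i-P_j)$ | $\sum_{i\notin S}d_{ij}g(P_i-P_j)$ |

In a monotone population, joining rates are nondecreasing in $(S,z)$ and leaving rates are nonincreasing. Run two processes with $z\le z'$ from the same initial mutant, whose law does not depend on $z$. Wherever they agree, let them flip together at the smaller of their two rates. This preserves $S\subseteq S'$, so $\rho(z)\le\rho(z')$. The birth–death argument also applies to a single group, including the case $\omega=1$.

**Comparing reflected offers.** Now let $\rho$ be nondecreasing. Put $\Delta=\rho(t)-\rho(s)\ge0$ and $C=R(s)+t\rho(t)$, so that $\gamma(t)=\Delta/C\in[0,1/t]$. Since $R(t)\le R(s)+(t-s)\rho(t)$, we have $R(t)+s\rho(s)\le C-s\Delta$. Therefore

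$$
-\gamma(s)\ge\frac{\gamma(t)}{1-s\gamma(t)}\ge\gamma(t).
$$

Integrating, and using Eq. (6), we find

$$
G(s)\le G(t),\qquad 0<h(t)\le1,\qquad h(s)\ge\frac{t}{t-s+s\,h(t)}\ge1.\tag{10}
$$

In particular $F(s)\le(s/t)F(t)<s/t$, which is the upper bound in (4).

**The mean is at most one half.** On $(1/2,1)$, both $G$ and

$$
h(t)=1-\frac{1-\rho(s)/\rho(t)}{1+R(s)/(t\rho(t))}
$$

are nonincreasing in $t$, and hence so is $\psi$. Define $J(s)=G(s)-\psi(t)$. By Eq. (7), $G(s)R(t)=G(t)R(s)+\int_s^t\psi\rho$. Since $G(t)\ge\psi(t)$,

$$
J(s)R(t)\ge\int_s^t\big[\psi(x)-\psi(t)\big]\rho(x)\,dx\ge\int_s^{1/2}J(x)\rho(x)\,dx .
$$

The last step drops the nonnegative integral over $(1/2,t)$. On $(s,1/2)$ it uses $\psi(x)\ge G(x)$ and $\psi(t)\le\psi(1-x)$.

Let $E=\sup_s\max\{0,-J(s)\}$, which is finite. Monotonicity gives $\int_s^{1/2}\rho\le R(t)/2$, so $J\ge-E/2$. This forces $E=0$, and thus

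$$
\psi(s)\ge G(s)\ge\psi(t).
$$

Integration gives the lower bound in (4), and

$$
\bar p-\frac12=\int_0^{1/2}\Big(\frac12-s\Big)\big[\psi(t)-\psi(s)\big]ds\le0.
$$

Equality forces $h(s)=1$, that is, $\rho(s)=\rho(1-s)$, for almost every $s$. A nondecreasing function with this property is constant on $(0,1)$.

**The mean exceeds one third.** Write $b=t-1/3$ and $\sigma=t-s=1-2s$. We use a multiplier that does not depend on $\rho$.

**Lemma.** *There is a function $\varphi\ge0$ on $(0,1/2]$ that has a bounded continuous derivative on each side of $1/3$, has a strictly upward jump at $1/3$, and satisfies $\varphi(1/2)=1/6$ and*

$$
\Lambda(s,k):=\frac{t\varphi(s)}{\sigma+sk}+bk-s\big(1-\varphi'(s)\big)\ge0\qquad(k\ge0,\ s\ne1/3).
$$

Assume the lemma for the moment. Integrating by parts on both sides of $1/3$,

$$
\int_0^{1/2}\Big(s-\frac13-\varphi\Big)\psi\,ds
=\big[\varphi(\tfrac13+)-\varphi(\tfrac13-)\big]F(\tfrac13)-\int_0^{1/2}(1-\varphi')F\,ds .
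$$

The first term on the right is positive. Using (10) and $F(s)=sG(s)$, we conclude that

$$
\begin{aligned}
\bar p-\frac13&=\int_0^{1/2}\Big[\Big(s-\frac13\Big)\psi(s)+b\,\psi(t)\Big]ds\\
&>\int_0^{1/2}\big[\varphi(s)\psi(s)+b\,\psi(t)-(1-\varphi'(s))F(s)\big]ds\\
&\ge\int_0^{1/2}G(s)\,\Lambda\big(s,h(t)\big)\,ds\ \ge0 .
\end{aligned}
$$

*Proof of the lemma.* For $s<1/3$, set

$$
\varphi(s)=\frac{\sqrt{1-2s}}{s}\int_0^s\frac{x\,dx}{\sqrt{1-2x}}
=\frac{\sqrt{1-2s}\,\big[1-(1+s)\sqrt{1-2s}\big]}{3s}.
$$

Then $0<\varphi\le s/2$ and $s(1-\varphi')=t\varphi/\sigma$, so $\Lambda(s,0)=0$. The function $\Lambda$ is convex in $k$. Since $b,\sigma\ge1/3$ and $s^2t\le2/27$, its slope at $k=0$ is

$$
b-\frac{st\varphi}{\sigma^2}\ge\frac13-\frac92s^2t\ge0.
$$

Hence $\Lambda\ge0$ for $s<1/3$.

For $s\ge1/3$ we have $\sigma\le1/3$. Set

$$
\varphi(s)=\frac{A(\sigma)}6,\qquad A(\sigma)=1-\sigma+2\sigma^2-\sigma^3-\frac{22}5\sigma^4>0.
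$$

Then $\varphi(1/2)=1/6$. The jump at $1/3$ equals

$$
\frac{323}{2430}-\Big(\frac1{\sqrt3}-\frac49\Big)=\frac{1403}{2430}-\frac1{\sqrt3},
$$

which is positive because $3\cdot1403^2=5905227>5904900=2430^2$.

With $y=\sigma+sk$, the arithmetic–geometric mean inequality gives

$$
s\Lambda=\frac{st\varphi}{y}+by-b\sigma-s^2(1-\varphi')\ge2\sqrt{stb\varphi}-b\sigma-s^2(1-\varphi').
$$

Substitute $s=(1-\sigma)/2$, $b=(1+3\sigma)/6$ and $\varphi'=-A'/3$. The right side becomes $(\sqrt L-B)/6$, where

$$
\begin{aligned}
L&=(1+3\sigma)(1-\sigma^2)A\\
&=1+2\sigma-2\sigma^2+3\sigma^3-6.4\sigma^4-18.2\sigma^5+7.4\sigma^6+13.2\sigma^7,\\[2pt]
B&=\sigma(1+3\sigma)+\tfrac12(1-\sigma)^2(3+A')\\
&=1+\sigma-1.5\sigma^2-3.8\sigma^3+16.1\sigma^4-8.8\sigma^5 .
\end{aligned}
$$

All decimals here are exact. Expanding,

$$
\begin{aligned}
\frac{L-B^2}{\sigma^3}={}&\big(13.6-33.25\sigma-44.2\sigma^2+58.86\sigma^3+243\sigma^6\big)\\
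&+\sigma^4(109.16-326.09\sigma)+\sigma^6(40.36-77.44\sigma).
\end{aligned}
$$

The last two terms are nonnegative on $[0,1/3]$. The first bracket is decreasing there, since its derivative satisfies

$$
-33.25-\sigma(88.4-176.58\sigma)+1458\sigma^5\le-33.25+6.
$$

Its value at $\sigma=1/3$ is $107/900>0$. Hence $L\ge B^2$ and $\Lambda\ge0$. ∎

### E. The examples in Theorems 2 and 3

Take birth–death updating on a ring of $N>36$ players, with $w_{ij}=d_{ij}=1/2$ between neighbors. As in Ref. [19], the mutants always form an arc. When it has length $k$, the ratio of the probability of shrinking to that of growing is

$$
\kappa_1=\frac{f(1-z/2)}{f(z)},\qquad
\kappa_k=\frac{f(1-z/2)}{f((1+z)/2)}\ \ (2\le k\le N-2),\qquad
\kappa_{N-1}=\frac{f(1-z)}{f((1+z)/2)}.
$$

The gambler's ruin formula gives $1/\rho=1+\sum_{k=1}^{N-1}\kappa_1\cdots\kappa_k$. Whenever $f(1-z/2)=f((1+z)/2)=1$, it reduces to

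$$
\rho(z)=\frac{f(z)}{N-2+f(z)+f(1-z)}.\tag{11}
$$

**Monotone examples.** Fix $\tau\in(0,1/2)$. Let $f=1/N$ below $\tau$ and $f=1$ otherwise. As $N\to\infty$, Eq. (11) shows that $N\rho$ converges uniformly to the indicator of $[\tau,1]$. The rescaled denominators in Eq. (2) stay bounded away from zero, so $F$ converges uniformly to

$$
F_\tau(x)=\begin{cases}\dfrac{(1-2\tau)x}{(1-\tau)(1-\tau-x)},&0\le x\le\tau,\\[8pt] \dfrac{x}{1-\tau},&\tau\le x\le1-\tau,\\[6pt] 1,&1-\tau\le x\le1.\end{cases}
$$

We have $F_\tau(\tau)=\tau/(1-\tau)$, so the upper bound in (4) is sharp. The median of $F_{1/3}$ is $1/3$. The mean of $F_\tau$ is

$$
\frac12+(1-2\tau)\Big[\frac{\tau}{2(1-\tau)}+\ln\frac{1-2\tau}{1-\tau}\Big].
$$

At $\tau=3/8$ this equals $\frac{23}{40}-\frac14\ln\frac52=0.3459\ldots$, which completes the proof of Theorem 3.

**Mean offer near one quarter.** Let $\delta=N^{-1/2}<1/6$ and $0<\varepsilon<1/N$. Let $f=N$ on $I=[1/2-\delta,1/2+\delta]$, with $f=\varepsilon$ to the left of $I$ and $f=1$ to its right. Then $\rho$ behaves as follows.

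- To the left of $I$, $\rho\le1/\kappa_1=\varepsilon$.
- On $I$, Eq. (11) gives $\rho=N/(3N-2)\ge1/3$.
- To the right of $I$, we have $1\le\kappa_k\le N$ for $k\le N-2$, and $\kappa_{N-1}=\varepsilon$. So $c_N\le\rho\le1/(N-1)$, with $c_N>0$ independent of $\varepsilon$.

Consequently $\gamma=0$ on $I$, and $|\gamma|\le3/(2\delta(N-1))$ to its left. To its right, $\gamma(x)\to1/x$ uniformly as $\varepsilon\to0$. Letting $\varepsilon\to0$ and then $N\to\infty$ gives $F(x)\to\min\{2x,1\}$, so $\bar p\to1/4$.

**Mean offer near one.** With the same $\delta$, let $f=N$ on $[0,\delta)$ and $f=1$ elsewhere. By Eq. (11), $\gamma(x)=(1-N)/(N(1-x)+x)$ for $x>1-\delta$. Hence $F(1-\delta)=(1-\delta)/(N\delta+1-\delta)\to0$, so $\bar p\to1$. This completes the proof of Theorem 2. ∎

### F. Proof of Theorem 4

Under death–birth updating, the replaced player is chosen independently of all strategies. Each player's last update was therefore a uniform mutation with probability $u$, and the mean offer is at least $u/2$.

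For the converse, take $n$ *candidates*, $m$ private *testers* for each candidate, and $r$ *followers*. Set $w_{ij}=1$ between a candidate and its own testers, and $w_{ij}=0$ otherwise. Set $d_{ii}=1$ for candidates and testers, $d_{ij}=1$ from each candidate to each follower, and $d_{ij}=0$ otherwise. Finally, add $\eta>0$ to every $d_{ij}$, which makes the graph strongly connected.

In $N$ generations, all players are replaced by independent uniform mutants with probability $N!(u/N)^N$. So the $N$-step kernel contracts total variation, uniformly in $\eta\ge0$. Fitness lies between $1$ and $e^{\beta m}$, so the kernels converge uniformly as $\eta\to0$. The stationary law is therefore unique and continuous at $\eta=0$, and it suffices to treat that case.

At $\eta=0$, candidates and testers are their own parents. In the stationary process their strategies are independent and uniform, even given the order in which players are updated. A follower's mean offer is thus

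$$
\frac u2+(1-u)\,\mathbb E\,\frac{\sum_{i=1}^np_ie^{\beta P_i}}{\sum_{i=1}^ne^{\beta P_i}},\tag{12}
$$

where the sums run over candidates. The pairs $(p_i,P_i)$ are independent and identically distributed. By Eq. (1),

$$
\mathbb E\big[e^{\beta P_i}\mid p_i=p\big]=Z(p)^m,\qquad Z(p)=pe^{\beta(1-p)}+\int_p^1e^{\beta y}\,dy.
$$

By the law of large numbers and bounded convergence, the expectation in (12) tends to $\int_0^1pZ^m\,dp\big/\int_0^1Z^m\,dp$ as $n\to\infty$.

Take $\beta>1$. For $p\ge1/\beta$ we have $Z'(p)=(1-\beta p)e^{\beta(1-p)}-e^{\beta p}<0$. The maximum of $Z$ on $[1/\beta,1]$ is therefore strictly below its maximum on $[0,1]$. Hence the ratio of integrals has upper limit at most $1/\beta$ as $m\to\infty$.

Choose $\beta$, $m$ and $n$ large, in that order. Then choose $r$ so large that almost all players are followers, and finally choose $\eta$ small. The mean offer is then arbitrarily close to $u/2$. ∎
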